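\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\newcommand{\xvec}{{\bf x}}
\newcommand{\bvec}{{\bf b}}
\newcommand{\onevec}{{\bf 1}}
\newcommand{\zerovec}{{\bf 0}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\obs}{obs}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Undecidability of Worst-Case Observability of\\ Leaky-ReLU Networks with Positive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the number of observation nodes that a Leaky-ReLU network may need can be determined from its underlying graph. We allow arbitrary positive edge weights and arbitrary biases, and we fix any algebraic (for example, rational) leakage parameter $0<\alpha<1$. We prove that no algorithm decides, given a directed graph and a set of nodes, whether every network on the graph is observable from that set. This holds already for graphs with maximum indegree three (self-loops allowed) that are observed at their sinks. Consequently, the worst-case minimum number of observation nodes of a given graph with $n$ nodes cannot be computed, even within an additive error of $n^{1-\varepsilon}$. The input of these problems contains no numerical data. The proof shows that the graph alone can force every unobservable network on it to encode a solution of a prescribed Diophantine equation. The decision problem becomes decidable if the activation function is linear, if the weights may have either sign, or if all strictly increasing activation functions are allowed.
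\end{abstract}

\section{Introduction}
The wiring of a dynamical network is often known much better than the strengths of its connections. Sensors then have to be placed so that the initial state can be recovered whatever the weights are. For networks of Leaky rectified linear units (Leaky-ReLUs) with positive weights, Sun, Ching, Azuma, and Akutsu \cite{sun} gave a placement procedure that reads only the graph. It selects at most $N+\lfloor (K-1)(n-N)/K\rfloor$ of the $n$ nodes, where $K$ is the maximum indegree and $N$ is the number of strongly connected components without outgoing edges. Some graphs attain this bound, so it is the exact worst case over the whole class. Class-level bounds for ReLU and linear threshold networks are given in \cite{sun2}. On a particular graph, however, fewer nodes may be enough. It is therefore natural to ask for the exact worst case \emph{of a given graph}, and for a procedure that attains it.

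For linear networks, such questions belong to the theory of strong structural controllability and observability. When the weights are arbitrary nonzero numbers, the node sets that always work were characterized by Mayeda and Yamada \cite{mayeda}. They can be recognized in polynomial time by zero forcing \cite{trefois}, and the same conditions apply to time-varying systems in discrete time \cite{reissig}, although finding a smallest set is NP-hard \cite{chapman}. When the signs of the weights are prescribed, the property is called sign controllability \cite{johnson,tsatsomeros}. The known algebraic criteria are NP-hard to check, and signed zero forcing gives sufficient conditions in special cases; see \cite{mousavi}. All of these linear problems are nevertheless decidable, the signed ones by the Kalman rank condition and Tarski's theorem \cite{tarski}.

For piecewise-linear systems with \emph{given} coefficients, undecidability is well known. Recurrent neural networks can simulate Turing machines \cite{siegelmann}, and observability of piecewise-linear and hybrid systems is undecidable \cite{sontag,collins}. These reductions write a machine into the coefficients, and so they do not apply when only a graph is given. In our problem the weights and biases are chosen by an adversary, and we cannot prescribe a single coefficient, an equality between two coefficients, or a negative edge.

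We show that the graph is enough. Fix an algebraic leakage parameter $0<\alpha<1$, and consider positive weights, arbitrary biases, and graphs in which self-loops are allowed. Our results are the following.
\begin{itemize}
\item[(i)] It is undecidable whether every Leaky-ReLU network on a given graph with maximum indegree $3$ is observable from the sinks of the graph. The graphs with this property are not even recursively enumerable.
\item[(ii)] The worst-case minimum number of observation nodes of a given graph with maximum indegree $3$ is not computable, even within an additive error of $n^{1-\varepsilon}$. Moreover, there is such a graph on which every network is observable from the sinks over a finite horizon, but no single horizon serves all weights.
\item[(iii)] The decision problem is decidable for the linear activation function, for weights of arbitrary sign, and for the class of all strictly increasing activation functions. The first two facts follow from the linear theory cited above. Thus, while the bounds of \cite{sun} use only the injectivity of the activation function, the exact answer for a given graph depends on its slopes.
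\end{itemize}

The proof is a reduction from Hilbert's tenth problem \cite{davis}. One step adapts von Staudt's encoding of arithmetic by linear dependencies, which underlies Mn\"ev's universality theorem \cite{mnev} and undecidability results for matroids \cite{kuhne}; see \cite{li} for a related result on network coding. The step specific to Leaky-ReLU forces a node to use both of its slopes, $\alpha$ and $1$. This calibrates the unknown weights around the node and turns it into an exact memory cell.

\section{Problem Formulation}
We write $\llbracket a,b\rrbracket$ for the set of integers from $a$ to $b$, and $\sgn$ takes values in $\{-1,0,1\}$. Time $t$ ranges over the nonnegative integers.

Let $G=(V,E)$ be a directed graph with $V=\{x_1,\ldots,x_n\}$, possibly with self-loops. A \emph{sink} is a node with no outgoing edge. As in \cite{sun}, a \emph{top SCC} is a strongly connected component that no edge leaves, and $N$ is the number of top SCCs. A \emph{network on $G$} is a system
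\[
\xvec(t+1)=\rho(A\xvec(t)+\bvec),\qquad \rho(s)=\max(s,\alpha s),
\]
where $\rho$ acts componentwise, $\bvec\in\mathbb R^n$, and the weight matrix $A$ satisfies $a_{i,j}>0$ if $(x_j,x_i)\in E$ and $a_{i,j}=0$ otherwise. The leakage parameter $\alpha\in(0,1)$ is a fixed algebraic number.

A network is \emph{observable from} $S\subseteq V$ if the states of the nodes in $S$ at all times determine $\xvec(0)$. It is observable \emph{over the horizon} $T$ if the times $t\in\llbracket0,T\rrbracket$ are enough. We call $S$ \emph{sufficient for $G$} if every network on $G$ is observable from $S$. Two problems are studied.
\begin{itemize}
\item \textbf{Recognition of sufficient sets.} Given $G$ and $S$, decide whether $S$ is sufficient for $G$.
\item \textbf{Worst-case number of observation nodes.} Given $G$, compute $\obs(G)$, the maximum over all networks on $G$ of the minimum number of observation nodes, or compute $\obs^*(G)$, the minimum size of a sufficient set.
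\end{itemize}
Every top SCC must contain an observation node, and the selection in \cite{sun} does not depend on the weights. Hence
\[
N\le\obs(G)\le\obs^*(G)\le N+\left\lfloor\frac{(K-1)(n-N)}{K}\right\rfloor .
\]

As is usual for slope-restricted nonlinearities \cite{boyd}, we describe pairs of trajectories by time-varying gains. All difference quotients of $\rho$ lie in $[\alpha,1]$, so the difference $\delta(t)$ of two trajectories satisfies
\begin{equation}\label{eq:diff}
\delta(t+1)=D(t)A\delta(t),\qquad D(t)\text{ diagonal with diagonal entries in }[\alpha,1].
\end{equation}
A \emph{hidden sequence} for $(A,S)$ is any solution of \eqref{eq:diff}, for any such matrices $D(t)$, that has $\delta(0)\ne\zerovec$ and vanishes on $S$ at all times.

\begin{proposition}\label{prop:compact}
If $(A,S)$ has no hidden sequence, then every network with weight matrix $A$ is observable from $S$ over a finite horizon.
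\end{proposition}
(Proof) Otherwise, for each $T$ there is a solution of \eqref{eq:diff} with $\|\delta(0)\|=1$ that vanishes on $S$ up to time $T$. Along a subsequence, $\delta(0)$ and each $D(t)$ converge. The limit is a hidden sequence. \qed

We use two classical results. By the theorem of Davis, Putnam, Robinson, and Matiyasevich, no algorithm decides whether a polynomial with integer coefficients has a zero in positive integers \cite{davis}. By Tarski's theorem, the truth of a first-order sentence about the ordered field $\mathbb R$ is decidable \cite{tarski}.

\section{Encoding Constraints by Graphs}\label{sec:graph}
A small example shows what positive weights contribute. Let
\[
E=\{(x_2,x_1),(x_3,x_1),(x_2,x_2),(x_2,x_3)\},
\]
and observe only $x_1$. If two trajectories give the same observations, then $a_{1,2}\delta_2(t)+a_{1,3}\delta_3(t)=0$ for all $t$. Both $\delta_2(1)$ and $\delta_3(1)$ have the sign of $\delta_2(0)$, so $\delta_2(0)=0$, and then $\delta_3(0)=0$. Thus one node is sufficient, whereas the procedure of \cite{sun} selects two.

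In this example, an observed sink imposes a linear equation of which only the signs are known, and an unobserved node delays a signal and multiplies it by an uncertain gain. We now turn these two effects into a constraint language.

A \emph{system} has finitely many \emph{variables}, one of which is the \emph{reference} $r$, and finitely many \emph{parameters}. A \emph{solution} assigns a real sequence to each variable, with $r(t)>0$ for all $t$, and a positive number to each parameter, so that all constraints hold. There are three types of constraints.
\begin{description}
\item[{\rm Link $y\to z$:}] there are $c>0$ and $d(t)\in[\alpha,1]$ such that $z(t+1)=c\,d(t)\,y(t)$ for all $t$. We call $y(t)$ the input and $z(t+1)$ the output at time $t$. They have the same sign.
\item[{\rm Sign equation $z\doteq\pm y$ or $z\doteq\pm y\pm y'$:}] the variables are distinct, the signs are prescribed, and the equation holds for all $t$ after each term on the right is multiplied by some positive constant.
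\item[{\rm Exact equation $\sum_j\Phi_jy_j=0$:}] the equation holds for all $t$, where the $\Phi_j$ are prescribed polynomials in the parameters with integer coefficients.
\end{description}
The unspecified constants of different constraints are unrelated. A \emph{sign system} consists of links and sign equations. An \emph{exact system} consists of links and exact equations.

To realize a solution by two actual trajectories, we need it to have a simple form. An \emph{$M$-wave} is a sum of at most $M$ sequences $C\cos(\omega t+\varphi)$. Put $\mu=(1+\alpha)/2$. A solution is \emph{$M$-tame} if $r\equiv1$, every variable is an $M$-wave, and every link $y\to z$ satisfies at least one of the following conditions:
\begin{description}
\item[{\rm (T1)}] $\sgn y(t+2)=\sgn y(t)$ for all $t$;
\item[{\rm (T2)}] the link holds with $d(t)\ge\mu$ for all $t$.
\end{description}
Fix an integer $R\ge2$ with $(R-1)/(R+1)\ge\mu$. A link $y\to z$ holds and satisfies (T2) whenever one of the two inequalities
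\begin{equation}\label{eq:close}
|z(t+1)-y(t)|\le|y(t)|/R,\qquad |z(t+1)-y(t)|\le|z(t+1)|/R
\end{equation}
is valid for all $t$. Indeed, one can take $c=(R+1)/R$ for the first and $c=R/(R-1)$ for the second.

We first construct a subnetwork that will supply time-varying biases.

\begin{proposition}\label{prop:driver}
For each $M\geq1$, one can construct a graph $H_M$ with maximum indegree $3$ and a distinguished output node with the following property. For any $M$-waves $W$ and $W'$, some network on $H_M$ has a trajectory in which the state of the output node is $W(t)+|W'(t)|$ plus a constant.
\end{proposition}
(Proof) Given $\omega$, write $\exp(\ii\omega)=\sum_{j=0}^2a_j\exp(2\pi\ii j/3)$ with real $a_j$. Adding the same constant to all $a_j$ does not change the sum, so we may take $a_j>0$. For $B>|C|$, the positive sequences
\[
x_k(t)=B+C\cos(\omega t+\varphi+2\pi k/3),\qquad k\in\mathbb Z/3\mathbb Z,
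\]
satisfy $x_k(t+1)=\rho\big(\sum_ja_jx_{k+j}(t)+B(1-\sum_ja_j)\big)$. Hence the complete graph on three nodes with self-loops generates any sinusoid plus a constant.

A node with bounded inputs acts affinely if its bias is large. We can therefore add $M$ sinusoids by a chain of nodes of indegree $2$. The delays along the chain only shift the phases, which are free, and we choose the initial states to agree with the resulting formulas. This generates any $M$-wave plus a constant.

Take three such generators, for $W(t+1)$, $W'(t+2)$, and $-W'(t+2)$. Attach one further node to each of the last two, with a bias that removes the constant, to obtain the states $\rho(\pm W'(t+1))$. Since $\rho(s)+\rho(-s)=(1-\alpha)|s|$, an output node of indegree $3$ with a large bias completes the construction. \qed

Let $\Sigma$ be a sign system with at least two variables, and let $M\ge1$. A \emph{check} on a list of nodes is a new sink whose in-neighbors are those nodes. A \emph{driven} node has, besides the in-neighbors listed below, one more in-neighbor: the output node of its own copy of $H_{5M}$, called its \emph{driver}. The graph $G(\Sigma,M)$ is built as follows.
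\begin{description}
\item[{\rm (\#1)}] For each variable $y$, create nodes $y^+,y^-$ and a check on $y^+,y^-$. The only incoming edge of each of $r^+$ and $r^-$ is a self-loop.
\item[{\rm (\#2)}] For each variable $y\ne r$ and each sign, create a driven node $\hat y^\pm$ with in-neighbor $r^+$. The in-neighbors of $y^\pm$ are $\hat y^\pm$ and $r^-$.
\item[{\rm (\#3)}] For each variable $y\ne r$, create a driven node $y^\circ$ with in-neighbors $r^+,y^+$, and a check on $y^\circ,r^-$.
\item[{\rm (\#4)}] For each link $y\to z$, create a driven node $\ell$ with in-neighbor $y^+$, and a check on $\ell,z^-$.
\item[{\rm (\#5)}] For each sign equation $z\doteq\pm y\pm y'$, create a check on $z^-,y^\pm,y'^\pm$, with the signs of the equation. Two-term equations are treated in the same way.
\item[{\rm (\#6)}] For each node of each driver, create a check on that node alone.
\end{description}
The maximum indegree is $3$. Every node that is not a check has a path to a check, so the checks are exactly the sinks and exactly the top SCCs. Let $S$ be the set of checks.

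\begin{proposition}\label{prop:graph}
{\rm(a)} If $(A,S)$ has a hidden sequence for some weight matrix $A$ on $G(\Sigma,M)$, then $\Sigma$ has a solution.
{\rm(b)} If $\Sigma$ has an $M$-tame solution, then some network on $G(\Sigma,M)$ is not observable from $S$.
\end{proposition}
(Proof) (a) Write $\delta[v]$ for the component of the hidden sequence at a node $v$. The component at a check vanishes at time $t+1$, so the weighted sum over its in-neighbors vanishes at time $t$, for every $t\ge0$. In particular, $\delta$ vanishes on all drivers, and $\delta[y^-]$ is a negative constant times $\delta[y^+]$.

The sign of $\delta[r^+]$ is constant in time. Suppose that it is zero. Then $\delta[r^-]\equiv0$, and the check in (\#3) gives $\delta[y^\circ]\equiv0$. The update of $y^\circ$ gives $\delta[y^+]\equiv0$, and so $\delta[y^-]\equiv0$. The update of $y^\pm$ gives $\delta[\hat y^\pm]\equiv0$, and the check in (\#4) gives $\delta[\ell]\equiv0$. Thus $\delta(0)=\zerovec$, a contradiction.

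After replacing $\delta$ by $-\delta$ if necessary, we have $\delta[r^+]>0$. Assign $\delta[y^+]$ to each variable $y$. The links hold by (\#4), and the sign equations hold by (\#5).

(b) We construct two trajectories whose difference at $y^\pm$ is $\pm y(t)$. For $\beta\in\mathbb R$ and $d\in[\alpha,1]$,
\begin{equation}\label{eq:gain}
h=\frac{(d-\mu)|\beta|}{1-\alpha}\quad\text{satisfies}\quad |h|\le\frac{|\beta|}2\quad\text{and}\quad\rho\Big(h+\frac\beta2\Big)-\rho\Big(h-\frac\beta2\Big)=d\beta .
\end{equation}
Thus a node whose two preactivations differ by $\beta$ has gain $d$ if their midpoint is $h$. Each driver will run identically in the two trajectories. By Proposition~\ref{prop:driver}, the driver and the bias of a driven node can add to its midpoint any sequence $W+|W'|+\text{const}$, where $W$ and $W'$ are $5M$-waves. Choose $\epsilon>0$ so small that $\mu\pm\epsilon y(t)$ and $\mu/(1+\epsilon y(t))$ lie in $[\alpha,1]$ for all variables $y$ and all $t$.
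\begin{itemize}
\item Give $r^+$ and $r^-$ weight $1$ and bias $0$. Their constant states in the two trajectories are $(2,1)$ and $(1,2)$, respectively.
\item At $\hat y^\pm$, use weight $1$, so that $\beta=1$, and take $d(t)=\mu\pm\epsilon y(t+2)$. The required midpoint is an $M$-wave. For $t\ge1$, the two states are
\[
\frac12\pm\frac{\epsilon y(t+1)}{1-\alpha}\qquad\text{and}\qquad\alpha\Big(-\frac12\pm\frac{\epsilon y(t+1)}{1-\alpha}\Big),
\]
and we use the same formulas at $t=0$. Their difference is $\mu\pm\epsilon y(t+1)$.
\item At $y^\pm$, use weight $1/\epsilon$ from $\hat y^\pm$, weight $\mu/\epsilon$ from $r^-$, and a large bias. For $t\ge1$, the two states are fixed affine functions of $y(t)$ with difference $\pm y(t)$. Use the same functions at $t=0$.
\item At $y^\circ$, use weights $1$ and $\epsilon$, so that $\beta=1+\epsilon y>0$, and take $d=\mu/\beta$. Both $(d-\mu)|\beta|=-\mu\epsilon y$ and the midpoint received from $r^+,y^+$ are affine in $y(t)$, so the driver can supply the correction. Starting with difference $\mu$, the node keeps this difference.
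\item At the node $\ell$ of a link $y\to z$, use weight $1$, so that $\beta=y$, and take the gains $d(t)$ of the link. Then
\[
(d(t)-\mu)|y(t)|=F(t)\sgn y(t),\qquad F(t)=z(t+1)/c-\mu y(t),
\]
where $F$ is a $2M$-wave. Under (T2), this sequence is $|F|$. Under (T1), $\sgn y(t)$ is a linear combination of $1$ and $(-1)^t$, so the sequence is a $4M$-wave. The midpoint received from $y^+$ is affine in $y(t)$, so the driver can again supply the correction. Starting with difference $z(0)/c$, the node has difference $z(t)/c$.
\end{itemize}
At every check, positive weights can now be chosen so that the incoming differences cancel at all times. Give each check the same initial state in both trajectories. The two trajectories then agree on $S$ forever, and they differ at $r^+$. \qed

Next, we show that signs can enforce exact coefficients. The equations used below are a form of von Staudt's construction, which needs a frame in general position. Here the frame is supplied by square waves, whose linear independence is forced by their signs.

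\begin{proposition}\label{prop:exact}
From an exact system $\Sigma$ and an integer $M$, one can compute a sign system $\Sigma'$ and an integer $M'$ such that:
{\rm(a)} if $\Sigma'$ has a solution, then so does $\Sigma$;
{\rm(b)} if $\Sigma$ has an $M$-tame solution, then $\Sigma'$ has an $M'$-tame solution.
\end{proposition}
(Proof) Move negative terms to the other side of each equation, and introduce variables for the partial products and sums. We may then assume that every equation has the form $y+y'=y''$ or $y=py'$, where $p$ is a parameter and the variables need not be distinct. Here the zero sequence $z$ is defined by $z+z=z$, and equality is expressed by $y+z=y'$. Let $m$ be the number of variables, including $r$. The system $\Sigma'$ keeps these variables and all links of $\Sigma$, and has the following further constraints.

For each $j\in\llbracket0,2m+1\rrbracket$, put $L=2^j$, take new variables $s_0,\ldots,s_L,s',s''$, and impose
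\begin{equation}\label{eq:test}
\begin{gathered}
s'\doteq s_0+r,\qquad s''\doteq s_0-r,\qquad s_L\doteq-s_0,\\
s'\to s_1,\qquad s''\to s_1,\qquad s_k\to s_{k+1}\quad(1\le k<L).
\end{gathered}
\end{equation}
Call this $s_0$ the \emph{test signal} $q_j$, and divide the test signals into $m+1$ pairs. For each pair $(q,q')$, with separate new variables for each pair, impose
\begin{align}
&\Delta\doteq q-q', \label{eq:frame}\\
&U_y\doteq q+y,\quad U'_y\doteq q'+y,\quad U'_y\doteq U_y-\Delta &&\text{for each variable $y$ of $\Sigma$},\label{eq:var}\\
&\Delta_p\doteq q-q' &&\text{for each parameter $p$},\label{eq:par}\\
&\Delta_p\doteq U_y-U'_{y'} &&\text{for each $y=py'$},\label{eq:mul}\\
&Z\doteq U_{y''}-U'_y,\quad Z\doteq U_{y'}-q',\quad Z\doteq\Delta+y' &&\text{for each $y+y'=y''$},\label{eq:add}
\end{align}
where $Z$ is new for each equation.

(a) Consider a solution of $\Sigma'$. In \eqref{eq:test}, $s'(t)$ and $s''(t)$ both have the sign of $s_1(t+1)$. Since $r(t)>0$, it follows that $s_0(t)$ is nonzero and has this sign too. Therefore
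\[
\sgn q_j(t+2^j)=-\sgn q_j(t)\ne0 .
\]
Adding $2^j$ to $t$ reverses the sign of $q_j$ and preserves those of $q_0,\ldots,q_{j-1}$. Hence every vector of nonzero signs occurs at some time. A nontrivial combination $\sum c_jq_j$ is positive at a time when the signs match those of the nonzero $c_j$, so the test signals are linearly independent.

Let $Y$ be the linear span of the $m$ sequences assigned to the variables of $\Sigma$. If the span of every pair contained a nonzero element of $Y$, then $Y$ would contain $m+1$ independent elements. So some pair $(q,q')$ is linearly independent modulo $Y$. We use only this pair, and compare coefficients of $q$ and $q'$.

Multiplying a variable by a positive constant preserves all links and sign equations. By rescaling $q$ and $q'$ in \eqref{eq:frame}, we get $\Delta=q-q'$. By rescaling $U_y$ and $y$, we get $U_y=q+y$ for every $y$. The last equation in \eqref{eq:var} reads $U'_y=a(q+y)-b(q-q')$, and the middle one forces $a=b$. After rescaling, $U'_y=q'+y$. By \eqref{eq:par}, we can rescale $\Delta_p$ to the form $q-pq'$ with $p>0$. This defines the value of the parameter $p$.

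Equation \eqref{eq:mul} now reads $q-pq'=a(q+y)-b(q'+y')$. Thus $a=1$, $b=p$, and $y=py'$. The last equation in \eqref{eq:add} gives $Z\equiv a(q-q')$ modulo $Y$ for some $a>0$. The first two then give
\[
Z=a(q-q'+y''-y)=a(q-q'+y'),
\]
and so $y+y'=y''$. The rescaled variables solve $\Sigma$.

(b) Extend the tame solution by $s_k(t)=(-1)^{\lfloor(t-k)/L\rfloor}$, $s'=s_0+1/R$, and $s''=s_0-1/R$. The links in \eqref{eq:test} satisfy \eqref{eq:close}. These sequences have period $2L$, so they are $2L$-waves. Put $\Delta=q-q'$, $U_y=q+y$, $U'_y=q'+y$, $\Delta_p=q-pq'$, and $Z=\Delta+y'$. Then \eqref{eq:frame}--\eqref{eq:add} hold. Every variable is a linear combination of the original variables and the $s_k$, which gives a computable $M'$. \qed

\section{Undecidability of the Minimum Number of Observation Nodes}\label{sec:und}
In this section, we express a Diophantine equation by an exact system. We allow linear forms on both sides of a link, since each form can be named by a new variable. A polynomial equation $\Phi=0$ among the parameters is imposed by $\Phi r=0$, and $\Phi>0$ is imposed by $\Phi=p$ with a new parameter $p$. Since $\alpha$ is algebraic, such conditions can force a parameter to equal $\alpha$. We may therefore use fixed elements of $\mathbb Q(\alpha)$ as coefficients. This is the only point at which the reduction needs $\alpha$ to be algebraic.

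The main difficulty is that every link has an unknown constant and an uncertain gain. We first construct a clock that uses up the whole range $[\alpha,1]$ and so leaves no freedom. Let $\kappa=(1+\alpha)/(1-\alpha)$, so that $\alpha(\kappa+1)=\kappa-1$. For a new variable $\sigma$, impose
\begin{equation}\label{eq:clock}
\kappa r+\sigma\to r,\qquad\kappa r-\sigma\to r,\qquad\kappa\sigma+r\to-\sigma,\qquad\kappa\sigma-r\to-\sigma .
\end{equation}

\begin{proposition}\label{prop:clock}
In every solution of \eqref{eq:clock}, $\sigma(t)/r(t)$ alternates between $1$ and $-1$, and $r(t+1)/r(t)$ is constant. Conversely, $r\equiv1$ and $\sigma(t)=(-1)^t$ satisfy \eqref{eq:clock} with {\rm(T1)}.
\end{proposition}
(Proof) Put $\tau=\sigma/r$. The first two links have positive outputs, so $|\tau(t)|<\kappa$. The inputs of the last two links have the same sign, so $|\tau(t)|>1/\kappa$, and the sign of $\tau$ alternates.

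The function $\psi(s)=\log\frac{\kappa+s}{\kappa-s}$ is odd, strictly increasing, and convex on $[0,\kappa)$, and $\psi(1)=\log(1/\alpha)$. If two links have the same nonvanishing output, then the logarithm of the ratio of their inputs stays in an interval of length $2\psi(1)$. For the two pairs of links in \eqref{eq:clock}, these logarithms are $\psi(\tau)$ and $\psi(1/\tau)$. Take any times $t,t'$ with $\tau(t)=a>0$ and $\tau(t')=-b<0$. Then
\[
\psi(a)+\psi(b)\le2\psi(1),\qquad\psi(1/a)+\psi(1/b)\le2\psi(1).
\]
By convexity, $a+b\le2$ and $1/a+1/b\le2$. Adding these inequalities gives $(a+1/a)+(b+1/b)\le4$, so $a=b=1$.

Let $\lambda(t)=r(t+1)/r(t)$. For the same $t$ and $t'$, the first link gives
\[
\lambda(t)\ge c\,\alpha(\kappa+1)=c(\kappa-1)\ge\lambda(t'),
\]
and the second link gives the reverse inequality. Hence $\lambda$ is constant.

For the converse, the ratio of output to input in each link is $1/(\kappa\pm1)$. Take $c=1/(\kappa-1)$ and $d(t)\in\{\alpha,1\}$. \qed

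From now on, every system contains \eqref{eq:clock}. Since $r(t+1)/r(t)$ is constant, dividing all variables by $r(t)$ turns a solution into a solution with the same parameters. We may thus assume that $r\equiv1$. The forms $\chi=(r+\sigma)/2$ and $\bar\chi=(r-\sigma)/2$ then take values in $\{0,1\}$, and $\bar\chi(t)=1-\chi(t)=\chi(t+1)$.

We next construct an exact delay. Its links are calibrated at times of one parity and carry data at times of the other. Let $y\Rightarrow z$ denote the following constraints, with new variables $y',y'',z',z''$: the equations $y=y'+y''$ and $z=z'+z''$, the links
\begin{equation}\label{eq:delay}
\begin{gathered}
\chi+y'\to\bar\chi,\qquad\chi\to\bar\chi+z',\\
r+y'\to\bar\chi+\alpha\chi+z',\qquad r+y'\to\bar\chi+\alpha^{-1}\chi+z',
\end{gathered}
\end{equation}
and the same four links with $(\chi,\bar\chi,y',z')$ replaced by $(\bar\chi,\chi,y'',z'')$.

\begin{proposition}\label{prop:delay}
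In every solution with $r\equiv1$, the constraints $y\Rightarrow z$ imply $z(t+1)=y(t)$ for all $t$. Conversely, suppose that $r\equiv1$, $\sigma(t)=(-1)^t$, $z(t+1)=y(t)$, and $|y(t)|\le1/R$ for all $t$. Then $y'=\chi y$, $y''=\bar\chi y$, $z'=\bar\chi z$, and $z''=\chi z$ satisfy these constraints, and each link satisfies {\rm(T1)} or {\rm(T2)}.
\end{proposition}
(Proof) Suppose that $\chi(t)=0$. The first two links in \eqref{eq:delay} give $y'(t)=0$ and $z'(t+1)=0$. The third link then has input $1$ and output $\alpha$. So its constant $c$ is at most $1$, and its factor $c\,d$ is at most $1$ at all times. The fourth link has input $1$ and output $1/\alpha$. So its constant is at least $1/\alpha$, and its factor is at least $1$ at all times.

Suppose now that $\chi(t)=1$. The first link gives $1+y'(t)>0$. The third and fourth links have the same input $1+y'(t)$ and the same output $1+z'(t+1)$, so both factors equal $1$. Hence $z'(t+1)=y'(t)$ for all $t$. By symmetry, $z''(t+1)=y''(t)$, and the first claim follows.

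For the converse, the first two links satisfy \eqref{eq:close}. The last two have positive inputs, and their factors take the values $\{\alpha,1\}$ and $\{1,1/\alpha\}$, respectively. \qed

With exact delays, we can restrict a parameter to a discrete set. Define
\[
\gamma(s)=\cot\frac{\pi}{2s},\qquad s\ge2 .
\]
For a parameter $g$, take a new parameter $p$ and new variables $u,v,w,w_{-R},\ldots,w_{R-1}$. Put $f_j=2Rgv+ju$, and let $\mathrm{Rot}(g)$ denote the constraints
\begin{gather}
gu-v\Rightarrow gu+v,\qquad gv+u\Rightarrow gv-u,\label{eq:rot}\\
v+pr\to w,\qquad v-pr\to w,\label{eq:nonzero}\\
f_j\to w_j,\qquad f_{j+1}\to w_j,\qquad j\in\llbracket-R,R-1\rrbracket.\label{eq:gap}
\end{gather}
They say that the point $(u,v)$ rotates by a fixed angle and never lands close to the $u$-axis.

\begin{proposition}\label{prop:rot}
In every solution of \eqref{eq:clock} and $\mathrm{Rot}(g)$, we have $g=\gamma(P)$ for an integer $P\ge2$. Conversely, for every such $g$, the sequences $r\equiv1$ and $\sigma(t)=(-1)^t$ extend to a $4$-tame solution.
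\end{proposition}
(Proof) Assume that $r\equiv1$. Write $g=\cot(\theta/2)$ with $0<\theta<\pi$, and put $\zeta=u+\ii v$. By Proposition~\ref{prop:delay}, \eqref{eq:rot} gives $(g-\ii)\zeta(t+1)=(g+\ii)\zeta(t)$, that is,
\[
\zeta(t+1)=\exp(\ii\theta)\,\zeta(t).
\]
By \eqref{eq:nonzero}, $v(t)+p$ and $v(t)-p$ have the same sign, so $v(t)\ne0$. By \eqref{eq:gap}, all $f_j(t)$ have the sign of $f_0(t)\ne0$. Taking $j=\pm R$ gives
\[
|v(t)|>\frac{|u(t)|}{2g}=\frac12\tan\Big(\frac\theta2\Big)|u(t)|\ge\tan\Big(\frac\theta4\Big)|u(t)|.
\]
Thus, on the circle $\mathbb R/\pi\mathbb Z$, the orbit $\arg\zeta(0)+t\theta$ avoids the closed arc $[-\theta/4,\theta/4]$. The orbit is not dense, so $\theta=a\pi/P$ for coprime integers $1\le a<P$. It consists of $P$ equally spaced points with spacing $\theta/a$. As it misses a closed arc of length $\theta/2$, we have $\theta/a>\theta/2$. Hence $a=1$ and $g=\gamma(P)$.

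Conversely, let $\theta=\pi/P$ and $\zeta(t)=C\exp(\ii\theta(t+\frac12))$ with $C=1/(R(g+1))$. The forms in \eqref{eq:rot} have absolute value at most $1/R$, so Proposition~\ref{prop:delay} applies. The argument of $\zeta(t)$ has distance at least $\theta/2$ from $\pi\mathbb Z$. Hence $|v|\ge C\sin(\theta/2)$ and $|u|\le g|v|$. For $j\in\llbracket-R,R-1\rrbracket$, it follows that
\[
|f_j|\ge R|u|=R|f_{j+1}-f_j| .
\]
Take $p=C\sin(\theta/2)/R$, and let $w,w_j$ be the sinusoids with $w(t+1)=v(t)$ and $w_j(t+1)=f_j(t)$. The links in \eqref{eq:nonzero} and \eqref{eq:gap} then satisfy \eqref{eq:close}. Only the frequencies $0$, $\pi$, $\theta$, and $\theta+\pi$ occur, so every variable is a $4$-wave. \qed

For large $P$, the numbers $\gamma(P)$ are almost equally spaced. This is enough to represent integers, and it leads to the main result.

\begin{theorem}\label{thm:main}
Fix an algebraic $\alpha\in(0,1)$. From a polynomial $Q\in\mathbb Z[X_1,\ldots,X_k]$, one can compute a graph $G_Q$ with maximum indegree $3$, with self-loops, whose top SCCs are its sinks, such that the following hold for Leaky-ReLU networks with positive weights and arbitrary biases.
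\begin{itemize}
\item[{\rm(a)}] If $Q$ has no zero in positive integers, then every network on $G_Q$ is observable from the sinks over a finite horizon, which may depend on the weights.
\item[{\rm(b)}] If $Q$ has a zero in positive integers, then some network on $G_Q$ is not observable from the sinks.
\end{itemize}
\end{theorem}
(Proof) Write $Q=Q_+-Q_-$, where $Q_+$ and $Q_-$ have nonnegative integer coefficients and degree at most $\nu$. Take parameters $g,g_0,\ldots,g_k$, $\eta$, and $\xi=(\xi_1,\ldots,\xi_k)$. Let $\Sigma_Q$ consist of \eqref{eq:clock}, the constraints $\mathrm{Rot}(g),\mathrm{Rot}(g_0),\ldots,\mathrm{Rot}(g_k)$, and the conditions
\begin{gather}
g<g_0<g+1,\qquad\eta=1+g^{-2},\qquad g_j-g=\xi_j(g_0-g),\quad j\in\llbracket1,k\rrbracket,\label{eq:int}\\
\eta^{\nu}Q_+(\xi)<\eta^{-\nu}Q_-(\xi)+1,\qquad\eta^{\nu}Q_-(\xi)<\eta^{-\nu}Q_+(\xi)+1,\label{eq:dio}
\end{gather}
with denominators cleared.

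For $\phi=\pi/(2s)$, we have $\gamma'(s)=\frac2\pi(\phi/\sin\phi)^2$. Since $\sin\phi<\phi<\tan\phi$, this gives $\frac2\pi<\gamma'(s)<\frac2\pi(1+\gamma(s)^{-2})$. In particular, $\gamma$ is increasing. If $g=\gamma(P)$ and $\eta=1+g^{-2}$, then
\begin{equation}\label{eq:spacing}
\frac{2l}\pi<\gamma(P+l)-\gamma(P)<\frac{2l}\pi\,\eta\qquad\text{for every integer }l\ge1 .
\end{equation}

Suppose that $\Sigma_Q$ has a solution. By Proposition~\ref{prop:rot} and \eqref{eq:int}, $g=\gamma(P)$ and $g_j=\gamma(P+l_j)$ for positive integers $l_0,\ldots,l_k$. From $2l_0/\pi<g_0-g<1$ we get $l_0=1$. Then \eqref{eq:spacing} gives $\eta^{-1}\xi_j<l_j<\eta\xi_j$ for $j\ge1$, and so
\[
\eta^{-\nu}Q_\pm(\xi)\le Q_\pm(l_1,\ldots,l_k)\le\eta^{\nu}Q_\pm(\xi).
\]
By \eqref{eq:dio}, the integer $Q(l_1,\ldots,l_k)$ has absolute value less than $1$. Hence it is zero.

Conversely, let $(l_1,\ldots,l_k)$ be a zero of $Q$ in positive integers. Put $l_0=1$, $g=\gamma(P)$, and $g_j=\gamma(P+l_j)$, and define $\eta$ and $\xi$ by \eqref{eq:int}. As $P\to\infty$, we have $\eta\to1$, and \eqref{eq:spacing} gives $g_0-g\to2/\pi$ and $\xi_j\to l_j$. So \eqref{eq:int} and \eqref{eq:dio} hold for large $P$. By Propositions~\ref{prop:clock} and~\ref{prop:rot}, $\Sigma_Q$ has a $4$-tame solution.

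Apply Proposition~\ref{prop:exact} to $\Sigma_Q$ and $M=4$, and put $G_Q=G(\Sigma',M')$. If $Q$ has no zero in positive integers, then neither $\Sigma_Q$ nor $\Sigma'$ has a solution. By Proposition~\ref{prop:graph}(a), there is no hidden sequence for any weights, and Proposition~\ref{prop:compact} gives (a). If $Q$ has such a zero, then $\Sigma'$ has an $M'$-tame solution, and Proposition~\ref{prop:graph}(b) gives (b). \qed

\begin{theorem}\label{thm:cons}
Fix an algebraic $\alpha\in(0,1)$, and consider Leaky-ReLU networks with positive weights and arbitrary biases on graphs with maximum indegree $3$, self-loops allowed.
\begin{itemize}
\item[{\rm(i)}] The set of graphs whose sinks are sufficient is not recursively enumerable. In particular, recognition of sufficient sets is undecidable.
\item[{\rm(ii)}] For any fixed $\varepsilon>0$, no algorithm computes $\obs(G)$ or $\obs^*(G)$ within an additive error of $n^{1-\varepsilon}$.
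\item[{\rm(iii)}] There is a graph on which every network is observable from the sinks over a finite horizon, but no horizon is valid for all of these networks.
\end{itemize}
\end{theorem}
(Proof) (i) Otherwise, we could search for a zero of $Q$ and, in parallel, wait for $G_Q$ to be enumerated. By Theorem~\ref{thm:main}, exactly one of the two searches ends. This would decide Hilbert's tenth problem.

(ii) Let $G_Q$ have $n_0$ nodes and $N_0$ sinks, and let $G$ consist of $J$ disjoint copies of $G_Q$. Every sink must be an observation node. In case (a) of Theorem~\ref{thm:main}, $\obs(G)=\obs^*(G)=JN_0$. In case (b), placing the unobservable network on every copy shows that both numbers are at least $J(N_0+1)$. For $J$ with $(Jn_0)^{1-\varepsilon}<J/2$, an approximation would distinguish the two cases.

(iii) For given $G$ and $T$, the statement that every network on $G$ is observable from the sinks over the horizon $T$ is a first-order sentence about $\mathbb R$. By Tarski's theorem, the graphs that have such a horizon are recursively enumerable. They include no $G_Q$ of case (b). By the argument for (i), they cannot include every $G_Q$ of case (a). \qed

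\begin{remark}
On $G_Q$, the first step of the selection procedure in \cite{sun} chooses exactly the sinks. It is thus undecidable whether any further node is needed. By Theorem~\ref{thm:cons}(i), no sound and mechanically checkable collection of propagation rules, such as a refinement of signed zero forcing, can certify all sufficient sets.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:main}(a), these results are the same whether observability is defined with an infinite horizon or with a finite horizon that depends on the network. The networks constructed in case (b) have specially tuned weights. The results concern the worst case and make no statement about typical weights.
\end{remark}

\section{Extension to and Comparison with Other Network Classes}
Part (a) of Theorem~\ref{thm:main} uses only \eqref{eq:diff}, and part (b) uses only $\rho$. Hence Theorem~\ref{thm:main} and Theorem~\ref{thm:cons}(i),(ii) remain valid if each node may take its activation function from any class that contains $\rho$ and whose members have all difference quotients in $[\alpha,1]$. One example is the class of Leaky-ReLU functions with node-dependent slopes $\alpha_i\in[\alpha,1)$.

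In contrast, recognition is decidable at both ends of the Leaky-ReLU family. For $\alpha=0$, only $S=V$ is sufficient \cite[Proposition 8]{sun}. For $\alpha=1$, the Kalman rank condition turns sufficiency into a first-order sentence. We now show that two enlargements of the network class also restore decidability.

The first is essentially known. The conditions in its proof are those of Mayeda and Yamada \cite{mayeda}, and their validity for time-varying linear systems is due to Reissig, Hartung, and Svaricek \cite{reissig}.

\begin{proposition}
Let $0<\alpha<1$, and let the edge weights be arbitrary nonzero real numbers. Then it can be decided in polynomial time whether every Leaky-ReLU network on $G$ is observable from $S$.
\end{proposition}
(Proof) We show that some network is unobservable if and only if some nonempty $X\subseteq V\setminus S$ satisfies one of the following:
\begin{itemize}
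\item[(A)] no node has exactly one in-neighbor in $X$;
\item[(B)] every node of $X$ has an in-neighbor in $X$, and no node outside $X$ has exactly one.
\end{itemize}
Given $X$ with indicator vector $\onevec_X$, choose weights with $A\onevec_X=\zerovec$ in case (A) and $A\onevec_X=\onevec_X$ in case (B). For $\bvec=\onevec-A\onevec$, the initial states $\onevec$ and $\onevec+\onevec_X$ are indistinguishable.

Conversely, let $X_t$ be the support of the difference of two indistinguishable trajectories at time $t$. Every node of $X_{t+1}$ has an in-neighbor in $X_t$, and no node outside $X_{t+1}$ has exactly one. If $X_t\ne\emptyset=X_{t+1}$ for some $t$, then $X_t$ satisfies (A). Otherwise $X_s=X_t\neq\emptyset$ for some $s<t$, and $X_s\cup\cdots\cup X_{t-1}$ satisfies (B).

To test either condition, start with $X=V\setminus S$. Repeatedly delete a node that is the unique in-neighbor in $X$ of a node violating the condition. For (B), also delete nodes with no in-neighbor in $X$. A deleted node belongs to no valid set, so a valid set exists exactly when the final set is nonempty. \qed

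\begin{proposition}\label{prop:incr}
Let the weights be positive, and let each node have an arbitrary strictly increasing activation function. Then it is decidable whether every such network on $G$ is observable from $S$.
\end{proposition}
(Proof) By Tarski's theorem, it is enough to show that some network is unobservable if and only if there are a weight matrix $A$ and vectors $\delta(0)\ne\zerovec,\delta(1),\ldots,\delta(3^n)$, all vanishing on $S$, with
\[
\sgn\delta(t+1)=\sgn A\delta(t),\qquad t\in\llbracket0,3^n-1\rrbracket .
\]
The difference of two indistinguishable trajectories has this property.

Conversely, two of these vectors have the same sign pattern. Repeating the segment between them gives an infinite sequence with the same property, which we scale so that all $|\delta_i(t)|\le1$. Let $\bvec=\zerovec$ and $B\ge2$. Put $x_i(t)=B^{t+1}$ if some walk of length $t$ ends at $x_i$. Otherwise put $x_i(t)=0$, and note that $\delta_i(t)=0$ by induction on $t$. We choose activation functions for which $\xvec$ and $\xvec+\delta$ are trajectories.

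If no walk of length $t+1$ ends at $x_i$, then its two preactivations at time $t$ and its two states at time $t+1$ are zero. Otherwise, both preactivations lie in $[cB^{t+1},CB^{t+1}]$, where $0<c<C$ depend only on $A$. The two next states are within $1$ of $B^{t+2}$, and their difference has the same sign as that of the preactivations. For large $B$, the ranges belonging to different times are disjoint and increase with $t$. The required values therefore extend to a strictly increasing function, by linear interpolation. \qed

\begin{remark}
A decidable property cannot separate the two cases of Theorem~\ref{thm:main}. In case (b), the sinks fail for some strictly increasing activation functions, so by Proposition~\ref{prop:incr} the same happens for some graph of case (a). Hence there is a graph with a node set that is sufficient for all Leaky-ReLU networks with parameter $\alpha$ but not for all networks with strictly increasing activation functions.
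\end{remark}

\section{Conclusions}
This paper studied the worst-case observation-node requirement of an individual graph for Leaky-ReLU networks with positive weights. For every fixed algebraic leakage parameter, we reduced Hilbert's tenth problem to the question of whether all networks on a graph with maximum indegree $3$ are observable from its sinks. Although the worst case over all graphs with given $n$, $N$, and $K$ has the closed form found in \cite{sun}, the worst case of a given graph is therefore not computable. The recognition problem becomes decidable when the nonlinearity, the positivity of the weights, or the restriction on the slopes is removed.

Our construction uses sinks with three in-neighbors and an algebraic description of $\alpha$. It leaves open the cases of maximum indegree $2$ and of transcendental $\alpha$, as well as the corresponding question for control nodes.

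\end{document}
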